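# Sinkhorn Algorithm for Long Sequential Compositions of Optimal Transports

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequentially composed optimal transport problem asks for $M$ transportation plans of least total cost, each starting where the previous one ends. Watanabe and Isobe proved that, for $M=2$, their Sinkhorn algorithm reaches additive error $\delta$ in $\tilde O(\delta^{-3})$ sweeps through the cost matrices. For general $M$, existing first-order methods give $\tilde O(M\delta^{-1})$ sweeps.

We give a randomized Sinkhorn-type algorithm that needs $\tilde O(\delta^{-1})$ sweeps for every $M$, so that the length of the composition enters only through logarithms. The analysis rests on a localization inequality for a growing sequence of fractional matchings. We also bound the complexity of the original iteration for every $M$, improving $\delta^{-3}$ to $\delta^{-2}$.

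## 1. Introduction

The Sinkhorn algorithm approximates optimal transport (OT) by repeatedly multiplying vectors by a fixed Gibbs kernel (Cuturi, 2013). Its efficiency is therefore governed by the number of such products. For bounded costs and additive error $\delta$, this number is $\tilde O(\delta^{-3})$ by Altschuler et al. (2017), and $\tilde O(\delta^{-2})$ by Dvurechensky et al. (2018).

Watanabe and Isobe (2024) carried the algorithm over to *sequentially composed OT* (SeqOT), where mass travels through cost matrices $C^{(1)},\dots,C^{(M)}$ with at most $m$ rows and columns each. Put

$$W=\|C^{(1)}\|_\infty+\|C^{(M)}\|_\infty,\qquad \rho=W/\delta .$$

Their main theorem gives $O(\rho^3\log m)$ iterations when $M=2$, and they leave $M>2$ open. An iteration costs $O(1)$ *sweeps*, where a sweep is a linear-time pass through the $M$ matrices.

More general methods cover every $M$, but their bounds grow at least linearly in $M$. For entropic methods the reason is that there are about $m^M$ routes, which forces a regularization parameter of order $\delta/(M\log m)$. This paper keeps that small parameter and removes its polynomial effect on the number of sweeps.

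**Contributions.**

1. We design an algorithm made of two nested Sinkhorn iterations.

   **Achievement 1 (Outline of Defs. 3 and 4).** The inner iteration scales the product of the Gibbs kernels to constant accuracy and samples a batch of routes. The outer iteration rescales all the routes sampled so far.

2. We prove a convergence rate that does not involve $M$.

   **Achievement 2 (Informal version of Prop. 7 and Thm. 10).** A batch costs polylogarithmically many sweeps. After $T$ batches, the optimization error is $O(W\log m\log^2T/T)$.

3. We derive the worst-case complexity.

   **Achievement 3 (Simplified version of Thm. 12).** For every $M\ge2$, the algorithm returns feasible plans that are $\delta$-optimal with high probability. It uses $\tilde O(\rho)$ sweeps and $\tilde O(Mm^2\rho+m\rho^3)$ operations in total.

The table compares bounds that are polylogarithmic in $m$. Here $\bar\rho=\max_i\|C^{(i)}\|_\infty/\delta\ge\rho/2$.

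| Method | Range | Sweeps |
|---|---|---|
| Watanabe and Isobe (2024) | $M=2$ | $O(\rho^3\log m)$ |
| Fan et al. (2024) | all $M$ | $O(M^2\bar\rho^{\,2}\log m)$ |
| Dvurechensky et al. (2018), applied to the product kernel | all $M$ | $\tilde O(M\rho^2)$ |
| Jambulapati and Tian (2023), applied to SeqOT | all $M$ | $O(M\bar\rho\log(Mm))$ |
| **Thm. 12** | all $M$ | $\tilde O(\rho)$ |

The gain concerns sweeps for growing $M$, and our logarithmic factors are large. SeqOT is also a minimum-cost flow problem, for which a recent preprint gives a near-linear sequential algorithm (arXiv:2612.21496). We do not improve that operation count on unstructured matrices. When the kernels admit fast multiplication, we can improve it by a polynomial factor (Cor. 13).

**Organization of this paper.** Section 2 defines the algorithm, §3 treats its convergence, and §4 its complexity, together with that of the original iteration. Sections 5 and 6 contain related work and conclusions. Full proofs are in the appendices.

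**Notation.** We write $[k]=\{1,\dots,k\}$ and $\Delta^k$ for the probability simplex. Functions, quotients and inequalities of vectors are entrywise. The entrywise product is $\odot$, the entrywise power of a matrix is $A^{\circ\beta}$, and $\|A\|_\infty$ is its largest absolute entry. We put $z_+=\max(z,0)$. Exact real arithmetic, elementary functions and uniform random draws have unit cost. The symbol $\tilde O$ hides powers of the logarithm $\ell$ defined in §2.

## 2. Problem Formulation and the Sinkhorn Algorithm

**Definition 1 (Watanabe and Isobe, 2024).** Let $M\ge2$, $C^{(i)}\in\mathbb R_{\ge0}^{m_i\times m_{i+1}}$ for $i\in[M]$, $a\in\Delta^{m_1}$ and $b\in\Delta^{m_{M+1}}$. SeqOT minimizes $\sum_i\langle C^{(i)},P^{(i)}\rangle$ over nonnegative matrices satisfying

$$P^{(1)}\mathbf 1=a,\qquad P^{(M)\top}\mathbf 1=b,\qquad P^{(i)\top}\mathbf 1=P^{(i+1)}\mathbf 1\quad(i\in[M-1]).$$

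We denote the minimum by $\mathrm{OPT}$. Feasible plans are *$\delta$-optimal* if they cost at most $\mathrm{OPT}+\delta$.

Fix $0<\delta\le W$ and a failure probability $\alpha\in(0,1)$, and put

$$N=\sum_{i=1}^M m_im_{i+1},\qquad n=m_1+m_{M+1},\qquad \eta=\frac1{3\rho},\qquad \ell=\log\frac{2N\rho}{\alpha}.$$

A *route* is an element $\omega\in\Omega=\prod_{i=1}^{M+1}[m_i]$, with $\mathrm{cost}(\omega)=\sum_iC^{(i)}_{\omega_i\omega_{i+1}}$. Its two endpoints lie in the disjoint union $V=[m_1]\sqcup[m_{M+1}]$ of *sources* and *sinks*. For $y\in\mathbb R^V$, let $y(\omega)=y_{\omega_1}+y_{\omega_{M+1}}$.

For a nonnegative measure $\pi$ on $\Omega$, let $|\pi|$ be its mass, and let $(\partial\pi)_v$ be the mass of the routes with endpoint $v$. Define

$$\mu=(a,b)\in\mathbb R^V,\qquad \nu=\frac\mu4+\frac{\mathbf 1}{2n}.$$

Thus $\nu$ is a probability vector with $\nu\ge\mu/4$ and $\nu_v\ge1/(2n)$.

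If $\partial\pi=\mu$, the consecutive pair marginals of $\pi$ are feasible plans of the same cost. Conversely, feasible plans glue to a Markov chain $\pi$ with $\partial\pi=\mu$. We may therefore optimize over $\pi$.

One sweep of dynamic programming finds a cheapest route $\omega^\circ$, of cost $d$. A *default route* is obtained by changing the endpoints of $\omega^\circ$ arbitrarily. The normalized cost $c(\omega)=(\mathrm{cost}(\omega)-d)/W$ satisfies

$$c\ge0\ \text{ on }\Omega,\qquad c\le1\ \text{ on default routes}.\tag{1}$$

Let $c^*=(\mathrm{OPT}-d)/W$ and $\mathcal B=[-\frac12,\frac12]^V$. The two iterations communicate through the following objects.

**Definition 2.** A nonnegative measure $w$ on $\Omega$ is a *valid batch* for $y\in\mathcal B$ if

$$\partial w\le480\,\nu,\qquad \sum_\omega w(\omega)\big(1-e^{c(\omega)-y(\omega)}\big)\ge\langle\mu,y\rangle-c^*-2\eta.\tag{2}$$

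Roughly speaking, a batch exhibits routes on which $y$ violates the dual constraint $y(\omega)\le c(\omega)$, without overloading any endpoint.

**Definition 3 (outer iteration).** Let $T\ge2$, and let $Q_1$ be the zero $V\times V$ matrix. For $t=1,\dots,T$:

1. Starting from $u=\mathbf 1$, repeat $R=\lceil2200\,T\log(5400\,T^2)\rceil$ times the Sinkhorn update
   $$u\leftarrow\mathrm{clip}\Big(\frac{t\mu}{\nu+Q_tu}\Big),$$
   where clip projects each entry onto $[e^{-1/2},e^{1/2}]$. Put $y_t=\log u$.
2. If $t<T$, obtain a batch $w_t$ for $y_t$. Form $Q_{t+1}$ from $Q_t$ by adding $w_t(\omega)e^{-y_t(\omega)}$ to the entries $(j,k)$ and $(k,j)$, for each route $\omega$ from $j$ to $k$.

The output is $\pi(\omega)=\frac1T\sum_{t<T}w_t(\omega)e^{y_T(\omega)-y_t(\omega)}$.

To produce batches, we fix the Gibbs kernels

$$K^{(i)}_{jk}=\exp\Big(-\frac{C^{(i)}_{jk}}{W\epsilon}\Big),\qquad \epsilon=\frac{\eta}{\log(60n|\Omega|)}.$$

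Given $y\in\mathcal B$, put $z(\omega)=y(\omega)-c(\omega)$. Let $G$ be the symmetric $V\times V$ matrix with unit diagonal, with

$$G_{jk}=\sum_{\omega:j\to k}e^{z(\omega)/\epsilon}=e^{(y_j+y_k+d/W)/\epsilon}\big(K^{(1)}\cdots K^{(M)}\big)_{jk}$$

for each source $j$ and sink $k$, and with zeros elsewhere. We never form $G$. Multiplying a vector by it takes two sweeps.

**Definition 4 (inner iteration).** Put

$$S=\lceil\log_2(4/\epsilon)\rceil,\quad \gamma=\frac1{7S},\quad \kappa=2\log\frac{60n^3}\gamma,\quad B=\lceil(\kappa/\gamma)^2\rceil,\quad \bar\nu=\frac\nu e .$$

Start from $x=\sqrt{\bar\nu}$. For $s=1,\dots,S$, let $\beta_s=2^{s-S}$ and $\tau_s=(7s-3)\gamma$, and perform the following stage.

1. Set $x\leftarrow x\odot x$ and $\xi\leftarrow0\in\mathbb R^V$.
2. Repeat $B$ times. With $x'=x\odot e^\xi$, compute an estimate $\hat\lambda$ of
   $$\lambda=\log\frac{x'\odot G^{\circ\beta_s}x'}{\bar\nu}$$
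   by Lem. 5 below, with failure probability $\alpha/(2SB)$. Then update all coordinates simultaneously. *Raise* $\xi_v$ by $\gamma$ if either $\xi_v\ge0$ and $\hat\lambda_v<-\tau_s$, or $\xi_v<0$ and $\hat\lambda_v<\tau_s$. Otherwise *lower* it by $\gamma$.
3. Set $x\leftarrow x\odot e^\xi$.

Finally, let $g(\omega)=x_{\omega_1}x_{\omega_{M+1}}e^{z(\omega)/\epsilon}$. Draw $k_0=\lceil240n\log(4n/\alpha)\rceil$ independent routes from $g/|g|$. The batch $w$ gives weight $240|g|/k_0$ to each draw with $z(\omega)\ge0$, and discards the others.

## 3. Convergence

### 3.1. The Inner Iteration

An entrywise power of $G$ does not factor through the layers. Its products with positive vectors can nevertheless be estimated by a stable sketch in the style of Indyk (2006).

**Lemma 5.** Let $\beta,\gamma\in(0,1]$, $\alpha'\in(0,1)$ and $x>0$. With $O(\gamma^{-2}\log(2n/\alpha'))$ products by $G$, one can estimate all entries of $\log(G^{\circ\beta}x)$ within $\gamma$, with probability at least $1-\alpha'$.

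**Proposition 6.** If every estimate in Def. 4 is accurate within $\gamma$, the final vector satisfies $e^{-2}\nu\le x\odot Gx\le\nu$.

*Proof Sketch.* Squaring cannot overload a row. If a row stayed underloaded throughout a stage, the level sets of $\xi$ would grow geometrically for too many levels. See §A.2.

**Proposition 7.** For every $y\in\mathcal B$, Def. 4 returns a valid batch with probability at least $1-\alpha$. It uses $O(\ell^8)$ sweeps and $\tilde O(Mn)$ further operations.

The proofs of these three statements are in §A.

### 3.2. The Outer Iteration

The next inequality is the main tool. It is deterministic, so the matrices in it may be chosen adaptively.

**Lemma 8 (online localization).** Let $T\ge2$ and $J=\lceil\log_2T\rceil$. Let $X_1,\dots,X_T$ be nonnegative source-by-sink matrices whose row and column sums are at most the corresponding entries of $\nu$. Define

$$\|h\|_t^2=\sum_v\nu_vh_v^2+\sum_{s<t}\sum_{j,k}X_s(j,k)(h_j+h_k)^2 .$$

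There are $\chi_t\ge0$ with $\sum_t\chi_t\le160J^2\log n$ such that, for all $t$ and all $h\in\mathbb R^V$,

$$\sum_{j,k}X_t(j,k)\,|h_j+h_k|\le\sqrt{\chi_t}\,\|h\|_t .$$

*Proof Sketch.* Run random walks along $X_1,X_2,\dots$ at $J$ different speeds, and decompose $h$ into differences between consecutive speeds. Each difference is charged to the entropy that the walks gain at time $t$. A walk gains at most $\log n$ in total. See §B.

The outer iteration approximately minimizes the convex functions

$$\Phi_t(y)=\langle\nu,e^y\rangle+\sum_{s<t}\sum_\omega w_s(\omega)\big(e^{y(\omega)-y_s(\omega)}-1\big)-t\langle\mu,y\rangle .$$

**Lemma 9.** If $w_1,\dots,w_{t-1}$ are valid, then $\langle\nabla\Phi_t(y_t),y-y_t\rangle\ge-1/T$ for every $y\in\mathcal B$.

**Theorem 10 (convergence).** If all batches are valid, the output of Def. 3 satisfies

$$\langle c,\pi\rangle+\tfrac12\|\partial\pi-\mu\|_1\le c^*+2\eta+\frac{c_0\lceil\log_2T\rceil^2\log n}{T},\qquad c_0=4\cdot10^7 .$$

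*Proof Sketch.* The function $\Phi_t$ is strongly convex in the norm $\|\cdot\|_t$. Adding the $t$-th batch therefore contributes an error $O(\chi_t)$, and Lem. 8 sums these errors. See §C.

## 4. Complexity when $M\ge2$

The proofs for this section are in §D. We first restate the rounding of Altschuler et al. (2017) for routes.

**Lemma 11.** From a nonnegative measure $\pi$ supported on $k$ routes, $O((k+1)M+n)$ operations produce feasible plans, in sparse form, of normalized cost at most $\langle c,\pi\rangle+\frac12\|\partial\pi-\mu\|_1$.

**Theorem 12.** Let $M\ge2$ and $0<\delta\le W$. Let $T\ge2$ be the least integer with $c_0\lceil\log_2T\rceil^2\log n\le\eta T$. Run Def. 3, obtaining each batch from Def. 4 with failure probability $\alpha/T$, and round the output by Lem. 11.

The resulting plans are feasible, and they are $\delta$-optimal with probability at least $1-\alpha$. The algorithm makes

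$$O\left(\frac{\|C^{(1)}\|_\infty+\|C^{(M)}\|_\infty}{\delta}\;\ell^{11}\right)$$

sweeps. Its total number of operations is $\tilde O\big((N+Mn)\rho+n\rho^3\big)$.

All but $T$ of these sweeps are chains of products with the fixed Gibbs kernels. Fast kernels therefore allow an operation count below the number $N$ of arcs.

**Corollary 13.** Suppose that all $m_i\le m$ and that a cost entry can be evaluated in $O(1)$ operations. Suppose also that each Gibbs kernel, at any temperature, and its transpose can be applied in $\tilde O(m)$ operations. Then $\tilde O(Mm^{3/2}\rho+m\rho^3)$ operations give $\delta$-optimal plans with probability at least $1-\alpha$.

In exact arithmetic, the fast Fourier transform gives these hypotheses for $C^{(i)}_{jk}=\varphi_i(j-k)+\psi_i(k)$, with arbitrary nonnegative tables $\varphi_i,\psi_i$. For $M=m$ and fixed $\rho$, the bound is $\tilde O(m^{5/2})$. The bounds obtained from the earlier methods in §1, from forming the product kernel column by column, and from near-linear minimum-cost flow are all at least of order $m^3$.

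**The Original Iteration.** We finish with the deterministic iteration of Watanabe and Isobe. Assume $a,b>0$ and $\Lambda:=\sum_i\log(m_im_{i+1})>0$. For the rest of this section, take

$$\epsilon=\frac\delta{4\Lambda},\qquad K^{(i)}_{jk}=e^{-C^{(i)}_{jk}/\epsilon}.$$

We write $u^{(M+1)}$ for the reciprocal of their last scaling vector. A step first updates all boundaries $2\le i\le M$ simultaneously, and then the two ends:

$$u^{(i)}\leftarrow\sqrt{\frac{K^{(i-1)\top}u^{(i-1)}}{K^{(i)}(1/u^{(i+1)})}},\qquad u^{(1)}\leftarrow\frac a{K^{(1)}(1/u^{(2)})},\qquad u^{(M+1)}\leftarrow\frac{K^{(M)\top}u^{(M)}}b .$$

Start from all-ones vectors followed by an update of the ends. Let

$$P^{(i)}=Z_i^{-1}\,\mathrm{Diag}(u^{(i)})\,K^{(i)}\,\mathrm{Diag}(1/u^{(i+1)}),$$

where $Z_i$ makes the mass one. Put $s^{(1)}=\mathbf 1$, $s^{(M+1)}=\mathbf 1$, and $s^{(i)}=\sqrt{P^{(i-1)\top}\mathbf 1/P^{(i)}\mathbf 1}$ on the boundaries. Define

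$$e_i=\sum_{j,k}P^{(i)}_{jk}\big(s^{(i)}_j-1/s^{(i+1)}_k\big)^2,\qquad \vartheta=2\Big(M\sum_ie_i\Big)^{1/2}.$$

**Theorem 14.** The criterion $\vartheta\le\delta/(4W)$ is met within $O\big(M\Lambda(\rho^2+\mathrm{OPT}/\delta)\big)$ steps. At that point, $O(N)$ further operations give $\delta$-optimal plans.

For $M=2$ we have $\mathrm{OPT}\le W$, so the complexity is $O(N\rho^2\log(m_1m_2^2m_3))$.

## 5. Related works

**Analysis of Sinkhorn and first-order algorithms:** Fan et al. (2024, Thm. 3) obtain $O(M^3m^2\bar\rho^{\,2}\log m)$ operations for tree-structured problems, which include SeqOT. Their iteration alternates between the two color classes of the tree, whereas Thm. 14 handles simultaneous updates of adjacent boundaries. The final counting argument in that theorem follows Dvurechensky et al. (2018); see Peyré (2026) for a general two-block version.

Jambulapati and Tian (2023), building on Sherman (2017), solve box-simplex games in $O(\|A\|_{1\to1}\delta^{-1}\log N)$ products with the game matrix $A$. The plans of SeqOT have total mass $M$, which produces the factor $M$ in our table.

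**Ingredients of the inner iteration:** Successive cooling is the classical $\epsilon$-scaling idea; see Schmitzer (2019). The estimator combines stable sketches (Indyk, 2006) with the exponential estimator of Cohen (1997). Fixed multiplicative steps analyzed through level sets appear in Agrawal et al. (2018).

**Ingredients of the outer iteration:** The regret calculation is of the follow-the-leader type studied by Hazan et al. (2007). Assadi et al. (2021) obtain a $(1-\varepsilon)$-approximate bipartite matching from $O(\varepsilon^{-2})$ maximal matchings. Theorem 10 is a boosting statement of the same kind, with $\tilde O(\varepsilon^{-1})$ batches.

Lemma 8 is an online analogue of the localization of electrical flows (Schild et al., 2018). For a fixed graph, a heat-kernel entropy proof of localization is due to Gurel-Gurevich, Nachmias and Sachdeva. The entropy of a walk along successive matchings was used by Khandekar et al. (2007), and inequality (5) below is a variant of the union bound of Gao (2015). To our knowledge, Lem. 8 and its proof by comparing walks of different speeds are new.

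## 6. Conclusion

SeqOT of any length can be solved in $\tilde O(W/\delta)$ sweeps, where $W$ depends only on the first and last cost matrices. The original iteration also has a polynomial bound for every $M$, with quadratic dependence on $1/\delta$.

We prove no lower bound. It remains open whether randomization is necessary, and how far the logarithmic factors can be reduced.

## References

- S. Agrawal, V. Mirrokni, M. Zadimoghaddam. Proportional allocation: simple, distributed, and diverse matching with high entropy. ICML, 2018.
- J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.
- S. Assadi, S. C. Liu, R. Tarjan. An auction algorithm for bipartite matching in streaming and massively parallel computation models. SOSA, 2021.
- E. Cohen. Size-estimation framework with applications to transitive closure and reachability. JCSS, 1997.
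- M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NeurIPS, 2013.
- P. Dvurechensky, A. Gasnikov, A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. ICML, 2018.
- J. Fan, I. Haasler, Q. Zhang, J. Karlsson, Y. Chen. A parallel framework for graphical optimal transport. arXiv:2406.10849, 2024.
- J. Gao. Quantum union bounds for sequential projective measurements. Phys. Rev. A, 2015.
- O. Gurel-Gurevich, A. Nachmias, S. Sachdeva. A tight bound on localization of electrical flows. Preprint (cited from memory).
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. JACM, 2006.
- A. Jambulapati, K. Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627, 2023.
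- M. Kanter. Stable densities under change of scale and total variation inequalities. Ann. Probab., 1975.
- R. Khandekar, S. Khot, L. Orecchia, N. Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.
- Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
- G. Peyré. Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372, 2026.
- A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. SODA, 2018.
- B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. SIAM J. Sci. Comput., 2019.
- J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC, 2017.
- K. Watanabe, N. Isobe. Sinkhorn algorithm for sequentially composed optimal transports. arXiv:2412.03120, 2024.

## Appendix A. Proofs in §3.1

### A.1. Proof of Lem. 5

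For $\beta=1$, one product gives the exact answer. Let $\beta<1$. Draw independent positive stable variables $Z_v$ with $\mathbb E\,e^{-qZ_v}=e^{-q^\beta}$ for $q\ge0$. Each takes $O(1)$ operations by the formula of Kanter (1975). Draw an independent standard exponential variable $E$, and compute $Y=G(x^{1/\beta}\odot Z)$. Then

$$\Pr\big[(E/Y_v)^\beta>q\big]=\mathbb E\,e^{-q^{1/\beta}Y_v}=\exp\big(-q\,(G^{\circ\beta}x)_v\big).$$

Thus $(E/Y_v)^\beta$ is exponential with rate $(G^{\circ\beta}x)_v$. Estimate this rate by the reciprocal of the average of $k$ independent copies.

By the Chernoff bound, the average of $k$ standard exponentials leaves $[e^{-\gamma},e^\gamma]$ with probability at most

$$e^{-k(e^\gamma-1-\gamma)}+e^{-k(e^{-\gamma}-1+\gamma)}\le2e^{-k\gamma^2/3}.$$

A union bound over $v$ finishes the proof. ∎

### A.2. Proof of Prop. 6

We show by induction that $|\lambda_v|\le7s\gamma$ for all $v$ at the end of stage $s$. This suffices, since $7S\gamma=1$ and $\beta_S=1$.

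Fix $s$, and put $\sigma=7(s-1)\gamma$ and $\tau=\tau_s=\sigma+4\gamma$. Let $A=\mathrm{Diag}(x)G^{\circ\beta_s}\mathrm{Diag}(x)$ just after squaring. We claim that there is a symmetric nonnegative matrix $P$ with

$$e^{-\sigma}\bar\nu\le P\mathbf 1\le e^\sigma\bar\nu,\qquad P^{\circ2}\le A,\qquad A\mathbf 1\le e^\sigma\bar\nu.\tag{3}$$

For $s>1$, take the scaled matrix at the end of the previous stage. Its entries are at most one, and $A=P^{\circ2}$.

For $s=1$, take $P=\mathrm{Diag}(\bar\nu)$. Here $x=\bar\nu$, so $A_{vv}=\bar\nu_v^2$. The entries of $G$ are at most $|\Omega|e^{1/\epsilon}\le e^{2/\epsilon}$, and $\beta_1\le\epsilon/2$. Hence the entries of $G^{\circ\beta_1}$ are at most $e$, which gives $A\mathbf 1\le\bar\nu$.

*Invariants.* In one step every coordinate of $\xi$ moves by $\gamma$. Hence $\lambda_v$ changes by an amount in $[0,2\gamma]$ if $v$ is raised, and in $[-2\gamma,0]$ if $v$ is lowered. The following statements hold throughout the stage.

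1. $\lambda_v\le\tau+3\gamma$. This is true initially, and a raise requires $\lambda_v<\tau+\gamma$.
2. Once $v$ has been lowered, $\lambda_v\ge-\tau-3\gamma$. Indeed, a lowering requires $\lambda_v\ge-\tau-\gamma$.
3. If $\xi_v>0$, then $\lambda_v\le-\tau+3\gamma=-\sigma-\gamma$. Indeed, the latest raise of $v$ started from $\xi_v\ge0$, and only lowerings followed it.
4. If $\xi_v<-\gamma$, then $\lambda_v\ge\tau-3\gamma=\sigma+\gamma$. Indeed, the latest lowering of $v$ started from $\xi_v<0$, and only raises followed it.

Since $\tau+3\gamma=7s\gamma$, it remains to prove that every coordinate is lowered at least once.

*Level sets.* Consider the final $\xi$, and put $A'_{uv}=A_{uv}e^{\xi_u+\xi_v}$. The entries of $A$ and $A'$ are at most one, by (3) and invariant 1. Let

$$U_h=\{v:\xi_v\ge h\},\qquad D_h=\{v:\xi_v\le-h\},\qquad \zeta=e^{-\kappa/2}=\frac\gamma{60n^3}.$$

Fix $h>2\kappa$. If $u\in U_h$ and $v\notin D_{h-\kappa}$, then $\xi_u+\xi_v>\kappa$, so $P_{uv}^2\le A_{uv}\le\zeta^2$. Summing the rows of $P$ in $U_h$ gives

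$$e^{-\sigma}\bar\nu(U_h)\le e^\sigma\bar\nu(D_{h-\kappa})+n^2\zeta .$$

If $u\in D_{h-\kappa}$ and $v\notin U_{h-2\kappa}$, then $\xi_u+\xi_v<-\kappa$, so $A'_{uv}\le\zeta$. Summing the rows of $A'$ in $D_{h-\kappa}$, and using invariants 3 and 4, gives

$$e^{\sigma+\gamma}\bar\nu(D_{h-\kappa})\le e^{-\sigma-\gamma}\bar\nu(U_{h-2\kappa})+n^2\zeta .$$

Since $\sigma\le1$, these two inequalities imply

$$\nu(U_h)\le e^{-2\gamma}\nu(U_{h-2\kappa})+2e^2n^2\zeta\le e^{-2\gamma}\nu(U_{h-2\kappa})+\frac\gamma{4n}.$$

A nonempty set has $\nu$-mass at least $1/(2n)$, and $e^{-2\gamma}+\gamma/2\le e^{-\gamma}$ for $\gamma\le1/7$. Therefore $\nu(U_h)\le e^{-\gamma}\nu(U_{h-2\kappa})$. This also holds when $U_{h-2\kappa}$ is empty, because $U_h$ is then empty.

Put $q=\lfloor\gamma^{-1}\log(2n)\rfloor+1$. Then $q<\kappa/(2\gamma)$, so $B\gamma>2\kappa q$. Applying the last inequality $q$ times yields $\nu(U_{B\gamma})\le e^{-q\gamma}<1/(2n)$. Thus $U_{B\gamma}$ is empty, and no coordinate was raised in all $B$ steps. ∎

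### A.3. Proof of Prop. 7

With probability at least $1-\alpha/2$, the conclusion of Prop. 6 holds. Condition on such an $x$, and put $p=-\epsilon\log x$. We have

$$x\odot Gx=x\odot x+\partial g,\qquad g(\omega)=e^{(z(\omega)-p(\omega))/\epsilon}.$$

It follows that $p\ge0$, $\partial g\le\nu$, $|g|\le1$, and $z(\omega)\le p(\omega)$ for all $\omega$. Integrating the last inequality against an optimal measure gives

$$\langle\mu,p\rangle\ge\langle\mu,y\rangle-c^* .$$

Call a route *tight* if $z(\omega)\ge p(\omega)-\eta$. The other routes have total $g$-mass at most $|\Omega|e^{-\eta/\epsilon}=1/(60n)$. If $p_v>\eta$, then also $x_v^2\le1/(60n)$. For such $v$, the tight routes with endpoint $v$ have mass at least

$$e^{-2}\nu_v-\frac1{30n}\ge\Big(e^{-2}-\frac1{15}\Big)\nu_v\ge\frac{\nu_v}{15}.$$

Let $\hat g$ give weight $|g|/k_0$ to every draw, so that $\mathbb E\hat g=g$. By the Chernoff bounds, each of the following fails with probability at most $e^{-k_0\nu_v/120}\le\alpha/(4n)$:

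- $(\partial\hat g)_v\le2\nu_v$;
- if $p_v>\eta$, the tight routes with endpoint $v$ have $\hat g$-mass at least $\nu_v/30$.

All of them hold with probability at least $1-\alpha/2$. In that case $w\le240\hat g$ gives $\partial w\le480\nu$.

Now $z\le1$ on all routes, and $1-e^{-z}\ge z/2$ on $[0,1]$. A tight route from $j$ to $k$ satisfies $z_+\ge(p_j-\eta)_++(p_k-\eta)_+$. Hence

$$\sum_\omega w\,(1-e^{-z})\ge120\sum_\omega\hat g\,z_+\ge4\sum_v\nu_v(p_v-\eta)_+\ge\langle\mu,p\rangle-2\eta .$$

This proves (2).

For the cost, $\log|\Omega|\le2N$ gives $S=O(\ell)$ and $B=O(\ell^4)$. Each of the $SB$ estimates takes $O(\ell^3)$ sweeps.

To sample, compute in one sweep the vectors $r^{(M+1)}_k=x_ke^{y_k/\epsilon}$ and $r^{(i)}=K^{(i)}r^{(i+1)}$, which also give $|g|$. The measure $g/|g|$ is the Markov chain with initial weights $x_je^{y_j/\epsilon}r^{(1)}_j$ and transition probabilities $K^{(i)}_{jk}r^{(i+1)}_k/r^{(i)}_j$. One forward sweep forms prefix sums of these rows. Binary search then advances all the samples, using $\tilde O(Mk_0)$ operations in total. ∎

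## Appendix B. Proof of Lem. 8

Negate $h$ on the sinks, so that $h_j+h_k$ becomes $h_j-h_k$. Extend each $X_t$ symmetrically to $V\times V$, with zeros elsewhere. In this appendix, inner products and $\|\cdot\|$ refer to $L^2(\nu)$, and sums over $j,k$ range over source–sink pairs. Put

$$\mathcal E_t(h)=\sum_{j,k}X_t(j,k)(h_j-h_k)^2,\qquad (L_th)_u=\frac1{\nu_u}\sum_vX_t(u,v)(h_u-h_v).$$

The operator $L_t$ is self-adjoint, with $\langle h,L_th\rangle=\mathcal E_t(h)$ and $0\preceq L_t\preceq2I$.

For $0<\theta\le1/2$, the matrix $I-\theta L_t$ is stochastic and preserves $\nu$. So is

$$F_t=(I-\theta L_{t-1})\cdots(I-\theta L_1),\qquad F_1=I .$$

Write $F_t(u)$ for its row $u$, and $\mathrm{he}(p,q)=\big(\sum_x(\sqrt{p_x}-\sqrt{q_x})^2\big)^{1/2}$.

**Step 1: entropy.** We claim that

$$\sum_t\theta\sum_{j,k}X_t(j,k)\,\mathrm{he}^2\big(F_t(j),F_t(k)\big)\le\log n.\tag{4}$$

Let $H$ be the Shannon entropy, and put $\mathcal H_t=\sum_u\nu_uH(F_t(u))\in[0,\log n]$. The row $F_{t+1}(u)$ is a mixture of the midpoints $(F_t(u)+F_t(v))/2$, with weights $2\theta X_t(u,v)/\nu_u$, and of $F_t(u)$, with the remaining weight. Concavity gives

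$$\mathcal H_{t+1}-\mathcal H_t\ge2\theta\sum_{j,k}X_t(j,k)\Big[2H\Big(\frac{F_t(j)+F_t(k)}2\Big)-H(F_t(j))-H(F_t(k))\Big].$$

For distributions $p,q$ with midpoint $r$, the bracket equals

$$\mathrm{KL}(p\|r)+\mathrm{KL}(q\|r)\ge\mathrm{he}^2(p,r)+\mathrm{he}^2(q,r)\ge\tfrac12\mathrm{he}^2(p,q).$$

Summing over $t$ proves (4).

**Step 2: displacement.** Fix $t$ and $h$, and let $\mathcal E=\sum_{s<t}\mathcal E_s(h)$. We claim that

$$\sum_{u,x}\nu_uF_t(u,x)(h_x-h_u)^2\le4\theta\mathcal E.\tag{5}$$

Put $f_s=F_sh$. The left side equals $2\Gamma$, where $\Gamma=\langle h,h-f_t\rangle$. Since $L_s^2\preceq2L_s$ and $\theta\le1/2$,

$$\|f_s\|^2-\|f_{s+1}\|^2=2\theta\mathcal E_s(f_s)-\theta^2\|L_sf_s\|^2\ge\theta\mathcal E_s(f_s).$$

Therefore

$$\theta\sum_{s<t}\mathcal E_s(f_s)\le\|h\|^2-\|f_t\|^2=2\Gamma-\|h-f_t\|^2\le2\Gamma .$$

By Cauchy–Schwarz, $\Gamma=\theta\sum_{s<t}\langle h,L_sf_s\rangle\le\sqrt{\theta\mathcal E}\sqrt{2\Gamma}$. Thus $\Gamma\le2\theta\mathcal E$, proving (5).

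**Step 3: comparing speeds.** Define the seminorm $\mathcal V(f)=\sum_{j,k}X_t(j,k)|f_j-f_k|$. Suppose $f_u=\mathbb E_{p_u}\phi$, for distributions $p_u$ on a common finite set. Factoring $p_j-p_k=(\sqrt{p_j}-\sqrt{p_k})(\sqrt{p_j}+\sqrt{p_k})$ gives

$$|f_j-f_k|\le\mathrm{he}(p_j,p_k)\sqrt{2\mathbb E_{p_j}\phi^2+2\mathbb E_{p_k}\phi^2}.$$

Cauchy–Schwarz and the bounds on the row and column sums of $X_t$ then give

$$\mathcal V(f)^2\le2\Big(\sum_{j,k}X_t(j,k)\,\mathrm{he}^2(p_j,p_k)\Big)\sum_u\nu_u\mathbb E_{p_u}\phi^2.\tag{6}$$

For $l\in[J]$, let $F^l$ be $F_t$ at speed $\theta_l=2^{-l}$. Let $q_{t,l}$ be the $t$-th summand of (4) at this speed, including the factor $\theta_l$. Decompose

$$h=F^1h+\sum_{l=1}^{J-1}(F^{l+1}h-F^lh)+(h-F^Jh).$$

For the first term, (6) with $p_u=F^1(u)$ and $\phi=h$ gives $\mathcal V(F^1h)^2\le4q_{t,1}\|h\|^2$.

For a middle term, take $p_u=F^l(u)\otimes F^{l+1}(u)$ and $\phi(x,x')=h_{x'}-h_x$. Since $\phi^2\le2(h_x-h_u)^2+2(h_{x'}-h_u)^2$, inequality (5) gives

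$$\sum_u\nu_u\mathbb E_{p_u}\phi^2\le8(\theta_l+\theta_{l+1})\mathcal E=12\theta_l\mathcal E .$$

The quantity $\mathrm{he}^2$ is subadditive on product measures. Hence (6) yields

$$\mathcal V(F^{l+1}h-F^lh)^2\le(24q_{t,l}+48q_{t,l+1})\,\mathcal E .$$

For the last term, use $\mathcal V(f)\le\sum_u\nu_u|f_u|\le\|f\|$. Jensen's inequality and (5) give $\mathcal V(h-F^Jh)^2\le4\theta_J\mathcal E\le4\mathcal E/T$.

Adding the $J+1$ terms by Cauchy–Schwarz, we obtain $\mathcal V(h)^2\le\chi_t(\|h\|^2+\mathcal E)$ with

$$\chi_t=(J+1)\Big(72\sum_{l=1}^Jq_{t,l}+\frac4T\Big).$$

These numbers do not depend on $h$. By (4) and $n\ge2$, their sum is at most $2J(72J\log n+4)\le160J^2\log n$. ∎

## Appendix C. Proof of Lem. 9 and Thm. 10

**Proof of Lem. 9.** With $u=e^y$, we have $\nabla\Phi_t(y)=u\odot(\nu+Q_tu)-t\mu$. The diagonal of $Q_t$ is zero, so coordinatewise optimality shows that the minimizer $\hat y$ of $\Phi_t$ on $\mathcal B$ is a fixed point of the update.

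On $\mathcal B$, validity gives $Q_tu\le480e^{3/2}(t-1)\nu\le2200(t-1)\nu$. The Jacobian of $y\mapsto\log(\nu+Q_te^y)$ is nonnegative, with row sums

$$\frac{(Q_tu)_v}{\nu_v+(Q_tu)_v}\le1-\frac1{2200t}.$$

Clipping is nonexpansive, and coordinates with $\mu_v=0$ are mapped to a constant. Hence

$$\varepsilon:=\|y_t-\hat y\|_\infty\le\tfrac12e^{-R/(2200T)}\le\frac1{10800\,T^2}.$$

On $\mathcal B$ we also have $\|\nabla\Phi_t\|_1\le e^{1/2}+480e^2(t-1)+2t\le3600t$. Similarly, the entries of the Hessian are nonnegative and sum to at most $7200t$. Since $\mathcal B$ has $\ell_\infty$-diameter one,

$$\langle\nabla\Phi_t(y_t),y-y_t\rangle\ge\langle\nabla\Phi_t(\hat y),y-\hat y\rangle-10800\,t\varepsilon\ge-1/T.\qquad∎$$

**Proof of Thm. 10.** Apply Lem. 8 to $X_t(j,k)=\frac1{480}\sum_{\omega:j\to k}w_t(\omega)$, with $X_T=0$. Put $\chi=\sum_t\chi_t$. On $\mathcal B$, the Hessian form of $\Phi_t$ at a vector $h$ is at least

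$$e^{-1/2}\sum_v\nu_vh_v^2+e^{-2}\sum_{s<t}\sum_\omega w_s(\omega)h(\omega)^2\ge\tfrac12\|h\|_t^2 .$$

Let $h=y_{t+1}-y_t$. By Lem. 9, Lem. 8 and $e^r-1\ge r$,

$$\begin{aligned}
\Phi_{t+1}(y_{t+1})+\langle\mu,y_{t+1}\rangle&=\Phi_t(y_{t+1})+\sum_\omega w_t(\omega)\big(e^{h(\omega)}-1\big)\\
&\ge\Phi_t(y_t)-\tfrac1T+\tfrac14\|h\|_t^2-480\sqrt{\chi_t}\,\|h\|_t\\
&\ge\Phi_t(y_t)-\tfrac1T-480^2\chi_t .
\end{aligned}$$

Since $\Phi_1(y_1)\ge-\langle\mu,y_1\rangle$, summation gives

$$\Phi_T(y_T)\ge-\sum_{t\le T}\langle\mu,y_t\rangle-1-480^2\chi.\tag{7}$$

On each route, $c-y_T\le e^{c-y_T}-1$ implies

$$e^{y_T-y_t}(c-y_T)\le-(1-e^{c-y_t})-(e^{y_T-y_t}-1).$$

Integrate against $w_t$ and sum over $t<T$. By (2) and the definition of $\Phi_T$,

$$T\langle c,\pi\rangle-T\langle\partial\pi-\mu,y_T\rangle\le\sum_{t<T}\big(c^*+2\eta-\langle\mu,y_t\rangle\big)-\Phi_T(y_T)+\langle\nu,e^{y_T}\rangle .$$

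Now use (7), together with $c^*\ge0$, $\langle\mu,y_T\rangle\le1$ and $\langle\nu,e^{y_T}\rangle\le2$. This gives

$$T\langle c,\pi\rangle-T\langle\partial\pi-\mu,y_T\rangle\le T(c^*+2\eta)+4+480^2\chi.\tag{8}$$

Finally, $\nabla\Phi_T(y_T)=\nu\odot e^{y_T}+T(\partial\pi-\mu)$. Lemma 9 with $y=-\frac12\mathrm{sign}(\partial\pi-\mu)$ gives

$$\tfrac T2\|\partial\pi-\mu\|_1\le-T\langle\partial\pi-\mu,y_T\rangle+3 .$$

Combine this with (8), and note that $7+480^2\chi\le c_0J^2\log n$. ∎

## Appendix D. Proofs in §4

### D.1. Proof of Lem. 11

Let $q_v=\min(1,\mu_v/(\partial\pi)_v)$, with $q_v=1$ if $(\partial\pi)_v=0$. Put $\pi'(\omega)=q_{\omega_1}q_{\omega_{M+1}}\pi(\omega)$, so that $\partial\pi'\le\mu$.

Let $A_+$ and $A_-$ be the masses of the positive and negative parts of $\partial\pi-\mu$. Since $1-q_jq_k\le(1-q_j)+(1-q_k)$, we have $|\pi|-|\pi'|\le A_+$. Also $|\pi|=1+(A_+-A_-)/2$. Hence $1-|\pi'|\le\frac12\|\partial\pi-\mu\|_1$.

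The source and sink parts of $\mu-\partial\pi'$ both have mass $1-|\pi'|$. Couple them along default routes. These routes share their interior, so this changes only $O(n+M)$ entries of the plans. The cost bound follows from (1). ∎

### D.2. Proof of Thm. 12

We have $T=O(\rho\ell^3)$. Replacing $\alpha$ by $\alpha/T$ therefore changes $\ell$ by at most a constant factor.

Each call to Def. 4 uses fresh randomness. By Prop. 7 and a union bound, all batches are valid with probability at least $1-\alpha$. Theorem 10 and Lem. 11 then bound the normalized cost by $c^*+3\eta$. In the original units this is $\mathrm{OPT}+\delta$.

The batches take $O(T\ell^8)=O(\rho\ell^{11})$ sweeps and $\tilde O(TMn)$ further operations. Each $Q_t$ has $\tilde O(Tn)$ nonzero entries, so the $TR$ outer updates cost $\tilde O(nT^3)$. They do not access the cost matrices. Rounding costs $\tilde O(TMn)$. ∎

### D.3. Proof of Cor. 13

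A product with $G$ now costs $\tilde O(Mm)$. Only the sampling and the choice of $\omega^\circ$ need to be changed.

To sample a transition, split $[m_{i+1}]$ into $O(\sqrt m)$ blocks of size $O(\sqrt m)$. One kernel product per block gives the weight of that block in every row. Each of the $\tilde O(m)$ samples chooses a block, and then an index within it, in $O(\sqrt m)$ operations. A batch therefore costs $\tilde O(Mm^{3/2})$.

Using the same procedure, draw $\omega^\circ$ with probability proportional to $e^{-q\,\mathrm{cost}(\omega)}$, where $q=W^{-1}\log(2|\Omega|/\alpha)$. With probability at least $1-\alpha/2$, its cost is within $W$ of the minimum. Put $d=\mathrm{cost}(\omega^\circ)-W$, and use $2W$ in place of $W$ as the normalizing constant. Then (1) holds, and the proof of Thm. 12 uses no other property of the normalization. Run that algorithm with failure probability $\alpha/2$. ∎

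### D.4. Proof of Thm. 14

Define

$$D=\epsilon\Big(\langle a,\log u^{(1)}\rangle-\langle b,\log u^{(M+1)}\rangle-\sum_i\log Z_i\Big),\qquad \Gamma=\mathrm{OPT}-D .$$

By the definition of $P^{(i)}$,

$$C^{(i)}_{jk}/\epsilon=\log u^{(i)}_j-\log u^{(i+1)}_k-\log Z_i-\log P^{(i)}_{jk}.\tag{9}$$

Summing (9) against optimal plans shows that $\Gamma\ge0$.

Updating the ends maximizes $D$ over $u^{(1)}$ and $u^{(M+1)}$. It also ensures $P^{(1)}\mathbf 1=a$ and $P^{(M)\top}\mathbf 1=b$. At all-ones vectors we have $D\ge-\epsilon\Lambda$, so the initial gap is $\Gamma_0\le\mathrm{OPT}+\delta/4$.

*Progress.* The boundary update multiplies $u^{(i)}$ by $s^{(i)}$, up to a scalar that does not affect $D$. We have

$$\sum_{j,k}P^{(i)}_{jk}(s^{(i)}_j)^2=\sum_{j,k}P^{(i)}_{jk}(s^{(i+1)}_k)^{-2}=1 .$$

Ignoring those scalars, $Z_i$ is thus multiplied by $\sum_{j,k}P^{(i)}_{jk}s^{(i)}_j/s^{(i+1)}_k=1-e_i/2$. A step therefore decreases $\Gamma$ by at least

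$$\frac\epsilon2\sum_ie_i=\frac{\epsilon\vartheta^2}{8M}.\tag{10}$$

*Rounding.* Let $r^{(1)}=a$, $r^{(M+1)}=b$, and $r^{(i)}=\min(P^{(i-1)\top}\mathbf 1,P^{(i)}\mathbf 1)$ on the boundaries. The matrix $\bar P^{(i)}=\mathrm{Diag}(\min(1,s^{(i)})^2)P^{(i)}$ has row sums $r^{(i)}$. The matrix $P^{(i)}\mathrm{Diag}(\min(1,1/s^{(i+1)})^2)$ has column sums $r^{(i+1)}$.

Since $s\mapsto\min(1,s)^2$ is 2-Lipschitz for $s\ge0$, these two matrices differ by at most $2\sqrt{e_i}$ in entrywise $\ell_1$ norm. Hence

$$\sum_i\|\bar P^{(i)\top}\mathbf 1-r^{(i+1)}\|_1\le\vartheta.\tag{11}$$

Put $Y^{(1)}=P^{(1)}$. For $i=2,\dots,M$, obtain $Y^{(i)}$ by scaling the rows of $\bar P^{(i)}$ down to the sums $\min(Y^{(i-1)\top}\mathbf 1,r^{(i)})$. Then scale down to $b$ those column sums of $Y^{(M)}$ that exceed it. Since $Y^{(i)}\le\bar P^{(i)}$, inequality (11) shows that the total mass lost is some $\theta\le\min(\vartheta,1)$.

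For $i=M,\dots,2$, scale the columns of $Y^{(i-1)}$ down to the row sums of $Y^{(i)}$. The matrices $Y^{(i)}\le P^{(i)}$ now agree on every boundary. They have mass $1-\theta$ and end marginals $a'\le a$ and $b'\le b$.

Summing (9) against them, and using $\sum_i\langle Y^{(i)},-\log P^{(i)}\rangle\le\Lambda$, bounds their cost by

$$(1-\theta)D+\epsilon\langle a'-(1-\theta)a,\log u^{(1)}\rangle-\epsilon\langle b'-(1-\theta)b,\log u^{(M+1)}\rangle+\epsilon\Lambda .$$

The entries of $\log u^{(1)}-\log a$ differ by at most $\|C^{(1)}\|_\infty/\epsilon$. The vector $a'-(1-\theta)a=\theta a-(a-a')$ is a difference of two nonnegative vectors of mass $\theta$. Its inner product with $\log a$ is at most $-\langle a,\log a\rangle\le\log m_1$. So the second term above is at most $\theta\|C^{(1)}\|_\infty+\epsilon\log m_1$. The third term is bounded symmetrically.

Send the missing mass along default routes, at cost at most $\theta(\mathrm{OPT}+W)$. The result is feasible, and the construction takes $O(N)$ operations. Since $2\epsilon\Lambda=\delta/2$,

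$$0\le\text{final cost}-\mathrm{OPT}\le-(1-\theta)\Gamma+2\theta W+\delta/2.\tag{12}$$

When $\vartheta\le\delta/(4W)$, the right side is at most $\delta$.

*Number of steps.* Before termination, $\vartheta>\delta/(4W)$. If also $\vartheta\le1/2$, then (12) gives $\Gamma\le4\vartheta W+\delta\le8\vartheta W$. Thus

$$\vartheta\ge\max\Big(\frac\delta{4W},\ \min\Big(\frac12,\frac\Gamma{8W}\Big)\Big).$$

By (10) and $\Gamma\ge0$, the steps can be counted as follows.

- At most $32M\Gamma_0/\epsilon$ steps start with $\Gamma\ge4W$.
- For each $g\in\{\delta,2\delta,4\delta,\dots\}$, at most $1024MW^2/(\epsilon g)$ steps start with $g<\Gamma\le2g$ and $\Gamma<4W$.
- At most $128MW^2/(\epsilon\delta)$ steps start with $\Gamma\le\delta$.

Summing these counts and substituting $\epsilon=\delta/(4\Lambda)$ gives $O\big(M\Lambda(\rho^2+\mathrm{OPT}/\delta)\big)$. ∎
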